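# Rival Moments: Near-Optimal Ranks in Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no linear scoring function reproduces the training outputs, a natural goal is to rank them as high as possible in their exponentially large output spaces. The usual convex criteria can miss the best rank by an exponential factor. We show that the rank itself can be nearly minimized in polynomial time, for every output space given by a dynamic program. With $d$ parameters and no assumption on the data, our first algorithm comes within a factor $4d$ of the optimal relative ranking risk, however small that risk is. The guarantee also holds pair by pair: if given ranks $k_1,\dots,k_\ell$ are attainable, it attains $4dk_1,\dots,4dk_\ell$. Our second algorithm handles unknown, input-dependent noise, assuming only that better outputs are not less likely. On all but a small fraction of new pairs it matches the Bayes-optimal rank, measured at any inverse-polynomial score resolution, up to a polynomial factor. Both algorithms solve linear systems built from the first two moments of outputs that outrank the training output.

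**Keywords:** structured output prediction, relative ranking loss, discriminative learning, ellipsoid method, PAC bound

## 1. Introduction

Many learning tasks ask for a combinatorial output: a tag sequence for a sentence, an alignment of two proteins, or a fold for an RNA molecule. The usual model scores each candidate linearly in its features and finds the best one by dynamic programming. If some parameter vector gives every training output the top score, linear programming finds such a vector in polynomial time. Real data are seldom of this kind, because annotators err, features are incomplete, and several outputs may be acceptable.

For this *infeasible case*, Ricci, De Bie and Cristianini (2008) advocated the relative ranking loss, the fraction of outputs that score at least as high as the training output. An output of rank $k$ appears in a $k$-best list and can be specified with about $\log_2 k$ bits.

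Useful values of this loss are exponentially small. Among the binary labelings of 100 symbols, a relative rank of one in a million still leaves about $10^{24}$ competitors. Additive guarantees therefore say little. The question is whether the loss can be minimized up to a modest *factor*.

### 1.1 Convex Criteria for the Infeasible Case

The rank is not convex in the parameters, so training methods optimize something else. Conditional random fields (CRFs) maximize a likelihood (Lafferty et al., 2001), and maximum margin methods minimize a hinge loss (Tsochantaridis et al., 2005). The Z-score and SODA algorithms of Ricci et al. (2008) use the first two moments of the features over the whole output space. SODA minimizes a quadratic upper bound on the relative ranking loss.

An upper bound does not compare the learned rank with the best possible one. We give an example with two parameters in which rank 2 is attainable and all four criteria produce an exponentially large rank.

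### 1.2 The Contributions of this Paper

We take moments over the *rivals* of a training output, that is, over the outputs that currently score at least as high. Rivals may be exponentially rare, but they can be sampled efficiently.

**The first algorithm** gives our main result (Theorem 7). For sequence labeling, alignment, parsing and any other dynamic program, it minimizes the relative ranking risk within a factor $4d$ in polynomial time. It needs no margin and no assumption on the inputs or the noise. The same factor holds for every nondecreasing concave loss of the rank, and for separate rank requirements on all training pairs at once. On the logarithmic scale the excess is $\log_2(4d)$ bits, whatever the length of the outputs. The main step is an ellipsoid update that stays valid when a fraction $1/(3d)$ of its constraints are wrong in every round.

**The second algorithm** treats data of uneven quality, where some outputs are exact, others are random, and the learner is not told which. It assumes that the probability of an output is monotone in an unknown linear score, in a way that may depend arbitrarily on the input. It competes with the true score on almost every individual pair (Theorem 12). Under a regularity condition, its expected log-rank is within a logarithmic number of bits of that of any scoring function, linear or not (Corollary 13). The main step is to update against the weakest of several random rivals.

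### 1.3 Outline of this Paper

Section 2 sets up the problem, and Section 3 shows how to count and sample rivals. Section 4 presents the two algorithms and discusses related work. Section 5 states the statistical guarantees, whose proofs are in the appendices.

## 2. Learning to Rank Structured Outputs

Each input $x$ has a finite set $\mathcal Y(x)$ of $N(x)$ outputs. We are given training pairs $(x^1,\bar y^1),\dots,(x^\ell,\bar y^\ell)$ and write $N_i=N(x^i)$.

### 2.1 Scoring Functions, Ranks and Rivals

As in Ricci et al. (2008), the features are integers, $\phi(x,y)\in\{0,\dots,C\}^d$ with $C\ge1$, and the score is $s_\theta(x,y)=\theta^T\phi(x,y)$. Running times depend on $C$ only through $\log C$.

**Definition 1 (Rivals and rank)** *A rival of $(x,\bar y)$ under $\theta$ is an output $y\ne\bar y$ with $s_\theta(x,y)\ge s_\theta(x,\bar y)$. The number of rivals is $v_\theta(x,\bar y)$, the rank is $r_\theta=v_\theta+1$, and the relative ranking loss is $r_\theta(x,\bar y)/N(x)$.*

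We call $g=\phi(x,\bar y)-\phi(x,y)$ the *difference vector* of $y$. Thus $y\ne\bar y$ is a rival exactly when $\theta^Tg\le0$. Ties count against the learner.

### 2.2 Loss Functions

**Definition 2 (Rank criterion)** *A function $\psi:\{0,1,2,\dots\}\to\mathbb Q_{\ge0}$ is admissible if $\psi(0)=0$, $\psi$ is nondecreasing, and $\psi(v)/v$ is nonincreasing for $v\ge1$. A rank criterion is a function*
$$F(\theta)=\max_{1\le j\le J}\ \sum_{i=1}^{\ell}\psi_{ji}\big(v_\theta(x^i,\bar y^i)\big),$$
*where the $\psi_{ji}$ are admissible and computable in polynomial time.*

Admissible losses include the zero-one loss $\min(v,1)$, the fraction of rivals $v/N$, the truncated rank $\min(v/K,1)$, and the reciprocal rank loss $1-1/(v+1)$. Every admissible $\psi$ satisfies
$$\psi(v)\min(1,v^*/v)\le\psi(v^*)\qquad(v\ge1,\ v^*\ge0).\tag{1}$$

### 2.3 Labeling, Aligning and Parsing

**Definition 3 (Dynamic program)** *A dynamic program is a rooted acyclic graph with three kinds of nodes.*

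- *A leaf carries a vector in $\{0,\dots,C\}^d$ and has one derivation.*
- *A choice node has two children. Its derivations consist of a side, left or right, and a derivation of that child.*
- *A join node has two children. Its derivations consist of one derivation of each child.*

*The outputs are the derivations of the root, and $\phi$ is the sum of the leaf vectors in a derivation. The program has size $m$ if the graph and every derivation tree have at most $m$ nodes.*

A derivation is determined by its sequence of choices, so each node has at most $2^m$ derivations. The Viterbi trellis, the Needleman–Wunsch graph and the CYK chart give programs of polynomial size. Their derivations are label sequences, alignments and parse trees respectively. From now on each input comes with a program of size $m$.

### 2.4 What Convex Criteria Miss

**Proposition 4** *For every large $M=2^q$ there are programs of size $O(q)$, with $d=2$ and $C=3$, on which the following hold.*

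*(a) A single training pair can be given rank 2. The Z-score, SODA, the CRF likelihood and the hinge loss with zero-one cost, all without regularization, give it rank at least $M$.*

*(b) Let the observed output be the unique best output of a suitable linear score with probability $1/4$, and uniformly random otherwise. The CRF fitted to this distribution gives that best output rank at least $M$.*

The proof is in Appendix A.

## 3. Counting and Sampling the Rivals

Rejection sampling from the whole output space takes about $N/v_\theta$ trials per rival. We avoid this with the rounding technique developed for counting knapsack solutions and short paths (Gopalan et al., 2011; Mihalák et al., 2016). We include the proof in the form we need.

**Proposition 5** *Given a program, an output $\bar y$ and a rational $\theta$, one can compute in polynomial time an integer $\tilde v$ with $v_\theta\le\tilde v\le1.2\,v_\theta$. In expected polynomial time one can sample uniformly from the rivals, if there are any, or from the rivals together with $\bar y$.*

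**Proof** Write $s$ for the score, and put $\beta=1/(20m)$. Let $m_a$ be the largest size of a derivation at node $a$. Working upwards, we construct a rounded score $\tilde s_a\ge s$ on the derivations of $a$ such that
$$\#\{\tilde s_a\ge t\}\le(1+\beta)^{m_a}\,\#\{s\ge t\}\qquad\text{for all }t.\tag{2}$$
It will take $O(m^2)$ values, each the true score of some derivation. We store these values with their multiplicities.

At a leaf take $\tilde s_a=s$. At a choice node let $\hat s$ be the rounded score of the chosen child. At a join node let $\hat s$ be the sum of the two rounded scores. In both cases $\hat s$ satisfies (2) with exponent $m_a-1$. For a join, this follows by applying (2) to one child with the derivation of the other fixed, and then exchanging their roles.

List the values of $\hat s$ as $t_1>t_2>\cdots$, and let $K_j=\#\{\hat s\ge t_j\}$. Group the indices by $\lfloor\log_{1+\beta}K_j\rfloor$. Since $K_j\le2^m$, there are $O(m^2)$ groups. Define $\tilde s_a$ by raising each value to the largest one in its group. This multiplies every tail count by at most $1+\beta$, which proves (2).

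At the root let $R=\{y:\tilde s(y)\ge s(\bar y)\}$. This set contains $\bar y$ and all its rivals, and $|R|\le1.1(v_\theta+1)$. The integer $\tilde v=|R|-1$ is therefore zero if $v_\theta=0$, and lies between $v_\theta$ and $1.2v_\theta$ otherwise.

To sample uniformly from $R$, descend from the root, choosing sides and rounded values in proportion to the stored counts. Reject the result if it is not in the required set. The acceptance probability is at least $1/2.2$. ∎

## 4. Moment-based Approaches to Rank Minimization

Suppose the current parameters have far more rivals than an optimal $\theta^*$. Then most current rivals are not rivals under $\theta^*$, so most of the constraints $\theta^Tg>0$ that they suggest are correct. We cannot tell which ones. The first two moments let us use all of them together.

### 4.1 A Single Step

For a positive definite matrix $P$, write $\|u\|_P^2=u^TPu$ and $E(c,P)=\{\theta:\|\theta-c\|_P\le1\}$. Given vectors $g_1,\dots,g_n$, define
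$$\mu=\frac1n\sum_jg_j,\qquad V=\frac1n\sum_jg_jg_j^T,\qquad\lambda=\frac1{5d},$$
and set
$$c'=c+\frac\lambda2(P+\lambda V)^{-1}\mu,\qquad P'=\frac{P+\lambda V}{1+0.15/d^2}.\tag{3}$$
The step $u=c'-c$ minimizes $\|u\|_P^2+\frac\lambda n\sum_j(u^Tg_j-\frac12)^2$. It is a regularized SODA fit to the vectors $g_j$.

**Lemma 6 (Moment cut)** *Suppose that $c^Tg_j\le0$ and $0.98\le g_j^TP^{-1}g_j\le1$ for all $j$. Then:*

*(a) $\ln\det P'\ge\ln\det P+1/(40d)$.*

*(b) If $\theta\in E(c,P)$ and $\theta^Tg_j\le0$ for at most $n/(3d)$ indices $j$, then $\|\theta-c'\|_{P'}^2\le1-1/(200d^2)$.*

**Proof** Put $Q=P+\lambda V$. Since $V$ is positive semidefinite,
$$\frac{\det Q}{\det P}\ge1+\lambda\operatorname{tr}(P^{-1}V)\ge1+\frac{0.196}d.$$
The logarithm of the right side is at least $0.176/d$. Dividing $Q$ by $1+0.15/d^2$ lowers the log-determinant by at most $0.15/d$. This proves (a).

For (b), put $u=\theta-c$ and $z_j=u^Tg_j$. The Cauchy–Schwarz inequality gives $|z_j|\le1$. If $\theta^Tg_j>0$, then $z_j>0$, so $z_j^2-z_j\le0$. For the other indices, $z_j^2-z_j\le2$. Averaging gives
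$$u^TVu-\mu^Tu\le\frac2{3d}.$$
Also $\mu^TQ^{-1}\mu\le\mu^TP^{-1}\mu\le1$, by convexity. Expanding the square,
$$\begin{aligned}\|\theta-c'\|_Q^2&=\|u\|_P^2+\lambda(u^TVu-\mu^Tu)+\frac{\lambda^2}4\mu^TQ^{-1}\mu\\&\le1+\frac2{15d^2}+\frac1{100d^2}\le1+\frac{0.144}{d^2}.\end{aligned}$$
After division by $1+0.15/d^2$, this is at most $1-0.006/(1.15d^2)\le1-1/(200d^2)$. ∎

### 4.2 Training Sets with Arbitrary Outputs

**Algorithm 1** (Rival moments)

*Input:* a training set, a rank criterion $F$, and $\delta\in(0,1)$.

Set $c=0$, $P=I$, and
$$\rho=\tfrac14(dC)^{-d-1},\qquad T=\lceil100d^2\ln(1/\rho)\rceil+1,\qquad n=\lceil450d^2\ln(T/\delta)\rceil.$$
Repeat the following steps $T$ times.

1. Compute the estimates $\tilde v_i$ of Proposition 5 under $c$. Compute $\tilde F(c)=\max_j\sum_i\psi_{ji}(\tilde v_i)$ and a maximizing $j$. Record $c$, and stop if $\tilde F(c)=0$.
2. Make $n$ independent draws. In each, choose $i$ with probability $\psi_{ji}(\tilde v_i)/\tilde F(c)$, sample a uniform rival of pair $i$ under $c$, and take its difference vector.
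3. Replace each zero vector by one of $\pm e_1$ that has a nonpositive inner product with $c$. Multiply each vector by a positive rational so that $0.98\le g^TP^{-1}g\le1$.
4. Update $(c,P)$ by (3), and round all entries to the nearest multiple of $\xi=\rho^{2d}/(1000d^3)$. Stop if $P$ is not positive definite or an entry exceeds $\rho^{-2d}$ in absolute value.

*Output:* the recorded center $\hat\theta$ with the smallest value of $\tilde F$.

**Theorem 7 (Rank minimization)** *For every training set and every rank criterion, Algorithm 1 returns, with probability at least $1-\delta$, a vector $\hat\theta$ such that*
$$F(\hat\theta)\le4d\,\min_{\theta\in\mathbb R^d}F(\theta).$$
*Its expected running time is polynomial in $\ell,J,m,d,\log C,\log(1/\delta)$ and the description length of $F$.*

**Proof** There are $O(d^3\log(2dC))$ rounds. Step 4 keeps the bit lengths polynomial, so the time bound follows from Proposition 5.

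The criterion takes finitely many values, so it has a minimizer $\theta^*$. Write $F^*=F(\theta^*)$ and $v_i^*=v_{\theta^*}(x^i,\bar y^i)$. By Lemma 14 in Appendix B, the unit ball contains a ball $B$ of radius $\rho$ such that every difference vector $g$ satisfies
$$\theta^{*T}g>0\quad\Longrightarrow\quad\theta^Tg>0\ \text{ for all }\theta\in B.\tag{4}$$

Call a round *poor* if $\tilde F(c)>4dF^*$. Call a draw *wrong* if the sampled output is also a rival under $\theta^*$.

Consider a poor round, and let $v_i$ be the numbers of rivals under $c$. Admissibility gives $\psi_{ji}(\tilde v_i)\le1.2\,\psi_{ji}(v_i)$. By (1), the probability that a draw is wrong is at most
$$\sum_{i:\,v_i\ge1}\frac{\psi_{ji}(\tilde v_i)}{\tilde F(c)}\min\Big(1,\frac{v_i^*}{v_i}\Big)\le\frac{1.2\sum_i\psi_{ji}(v_i^*)}{\tilde F(c)}\le\frac{0.3}d.$$
Given the past, Hoeffding's inequality bounds the probability of more than $n/(3d)$ wrong draws by $\exp(-n/(450d^2))\le\delta/T$. Hence, with probability at least $1-\delta$, no poor round has more than $n/(3d)$ wrong draws. Assume this event.

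Suppose that every executed round is poor. We claim that the algorithm does not stop early, and that after $t$ rounds
$$B\subseteq E(c,P)\qquad\text{and}\qquad\ln\det P\ge\frac t{50d}.\tag{5}$$
This holds for $t=0$. A draw that is not wrong has $\theta^{*T}g>0$, so step 3 only rescales it. By (4), every $\theta\in B$ then satisfies the hypothesis of Lemma 6(b). Lemma 15 in Appendix B shows that the rounded ellipsoid still contains $B$ and passes the test in step 4. It also shows that rounding loses at most $1/(500d)$ in log-determinant. Since $1/40-1/500>1/50$, the claim follows by induction.

Comparing volumes, $B\subseteq E(c,P)$ implies $\ln\det P\le2d\ln(1/\rho)$. This contradicts (5) at $t=T$. Some round is therefore not poor, and $F(\hat\theta)\le\tilde F(\hat\theta)\le4dF^*$. ∎

**Corollary 8** *Each of the following can be achieved in expected polynomial time, with probability at least $1-\delta$.*

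*(a) The relative ranking risk satisfies*
$$\frac1\ell\sum_i\frac{r_{\hat\theta}(x^i,\bar y^i)}{N_i}\le4d\,\min_\theta\frac1\ell\sum_i\frac{r_\theta(x^i,\bar y^i)}{N_i}.$$

*(b) Let $k_1,\dots,k_\ell$ be positive integers given in binary. If some $\theta$ has $r_\theta(x^i,\bar y^i)\le k_i$ for all $i$, then*
$$r_{\hat\theta}(x^i,\bar y^i)\le4d(k_i-1)+1\qquad\text{for all }i.$$

**Proof** For (a), take $F=\sum_iv_i/N_i$ and add the constant $\sum_i1/N_i$. For (b), take $F=\max_iv_i/(k_i-1+\frac1{5d})$. Its minimum is at most 1, so the result has $v_i\le4d(k_i-1)+4/5$. Since $v_i$ is an integer, the claim follows. ∎

With all $k_i=1$, part (b) is the feasible case. For polynomially bounded $k_i$, it needs neither sampling nor a dynamic program. If pair $i$ violates the conclusion, list any $4d(k_i-1)+1$ of its rivals in step 2. Fewer than a fraction $1/(4d)$ of them are wrong, so the same proof applies. This gives a deterministic algorithm whenever $k$-best inference is efficient, as it is for matchings and spanning trees (Lawler, 1972).

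### 4.3 Data with Unknown Noise Levels

If half of the training outputs are random, they dominate the average rank, and Corollary 8(a) says nothing about the other half. Corollary 8(b) would require us to know which half is which. Under the following condition we can do without that knowledge.

**Definition 9 (Monotone noise)** *The distribution of $(x,\bar y)$, with conditional probabilities $p(y\mid x)$, is monotone for $\theta^*$ if, for every $x$,*
$$s_{\theta^*}(x,y)>s_{\theta^*}(x,y')\quad\Longrightarrow\quad p(y\mid x)\ge p(y'\mid x).$$
*We scale $\theta^*$ so that two outputs of the same input differ in score by at most 1. For $\gamma\in(0,1]$, the true rank at resolution $\gamma$ is*
$$r^\gamma(x,\bar y)=\#\{y:s_{\theta^*}(x,y)>s_{\theta^*}(x,\bar y)-\gamma\}.$$

Examples are exact outputs, uniform outputs, uniform choices among the $k(x)$ best, CRFs with an input-dependent temperature, and all mixtures of these. Up to ties, $\theta^*$ orders the outputs by probability, so its ranking is Bayes-optimal. If $\theta^*$ is a rescaled integer vector whose scores had range at most $W$, then $r^{1/W}=r_{\theta^*}$.

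A uniform rival is now a poor choice, because it may well be better than a noisy $\bar y$. We use an output that only just outranks $\bar y$.

**The weakest of $n$ rivals.** Given $\theta$ and $(x,\bar y)$, proceed as follows.

1. Draw a tag $\bar u$ uniformly from $[0,1]$. If $\bar u<1/n$, return $\bar y$.
2. Sample uniformly from the rivals together with $\bar y$, giving each sample a fresh uniform tag. Discard a sample if it ties with $\bar y$ in score and its tag exceeds $\bar u$. Continue until $n$ samples are kept.
3. Return the kept sample of lowest score, taking the largest tag among ties.

The expected number of samples is at most $n^2$. Tags are used only in comparisons, so their bits can be generated as needed.

**Algorithm 2** (SODA on the weakest rivals)

*Input:* a training set and an integer $n\ge2$.

Set $\lambda_0=(dC)^{-2d-1}$, $A_1=\lambda_0I$ and $b_1=0$. For $t=1,\dots,\ell$:

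1. Solve $A_t\theta_t=b_t$.
2. Let $g_t$ be the difference vector of the weakest of $n$ rivals of $(x^t,\bar y^t)$ under $\theta_t$.
3. Set $A_{t+1}=A_t+g_tg_t^T$ and $b_{t+1}=b_t+g_t$.

*Output:* $\hat\theta=\theta_t$ for a uniformly random $t$.

Passing to the weakest rival is almost a rearrangement of the output space. Under monotone noise, no rearrangement increases the expected true score. The next lemma makes this quantitative.

**Lemma 10 (Drift)** *Let the noise be monotone for $\theta^*$, and fix any $\theta$. Let $g$ be the difference vector of the weakest of $n$ rivals of a random pair. Then $\theta^Tg\le0$, and for every $\gamma\in(0,1]$,*
$$\mathbb E[\theta^{*T}g]\ \ge\ \frac\gamma4\Pr\big[r_\theta(x,\bar y)>n^3r^\gamma(x,\bar y)\big]-\frac4n.$$

**Proof** The first assertion holds by construction. For the second, fix $x$ and write $s^*=s_{\theta^*}(x,\cdot)$. The distribution $p(\cdot\mid x)$ is a mixture of uniform distributions on its level sets $S=\{y:p(y\mid x)\ge h\}$. The inequality is linear in the distribution, so we may assume that $\bar y$ is uniform on one such $S$. Put $\tau=\min_Ss^*$. By monotonicity, $s^*\le\tau$ outside $S$.

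We first analyze the procedure without the early return in step 1. Let $y'$ be its result and $Z=s^*(\bar y)-s^*(y')\in[-1,1]$.

*The transition density.* Give $\mathcal Y(x)\times[0,1]$ the product of counting measure and Lebesgue measure. The position of $\omega=(y,u)$ is
$$\pi(\omega)=\#\{z:s_\theta(x,z)>s_\theta(x,y)\}+u\,\#\{z:s_\theta(x,z)=s_\theta(x,y)\}.$$
The map $\pi$ carries this measure to Lebesgue measure on $[0,N(x)]$. Put $\bar\omega=(\bar y,\bar u)$. The kept samples are independent and uniform on $\{\pi\le\pi(\bar\omega)\}$, and the returned point $\omega'$ has the largest position. Its density is
$$K(\bar\omega,\omega')=\frac{n\,\pi(\omega')^{n-1}}{\pi(\bar\omega)^n}\,\mathbf 1[\pi(\omega')\le\pi(\bar\omega)].$$
It follows that
$$K(\bar\omega,\omega')\le\frac n{\pi(\bar\omega)},\qquad\int K(\omega,\omega')\,d\omega\le\frac n{n-1}.\tag{6}$$
Let $L=\{\omega:\pi(\omega)\le n^2|S|\}$.

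*Points in $L$.* Define $f(y,u)=\max(s^*(y)-\tau,0)\in[0,1]$. It vanishes when $y\notin S$, and $Z\ge f(\bar\omega)-f(\omega')$. If $\bar\omega\in L$, then $\omega'\in L$. So the second bound in (6) gives
$$\mathbb E[f(\omega');\bar\omega\in L]\le\frac n{n-1}\cdot\frac1{|S|}\int_Lf=\frac n{n-1}\,\mathbb E[f(\bar\omega);\bar\omega\in L].$$
Therefore $\mathbb E[Z;\bar\omega\in L]\ge-\Pr[\bar\omega\in L]/(n-1)$.

*Losses outside $L$.* If $\bar\omega\notin L$, the first bound in (6) shows that $y'\in S$ with probability at most $1/n$. When $y'\notin S$ we have $Z\ge0$. Therefore
$$\mathbb E[\min(Z,0);\bar\omega\notin L]\ge-\Pr[\bar\omega\notin L]/n.$$

*Gains outside $L$.* Put $q=\Pr[r_\theta>n^3r^\gamma]$. For any $a>0$, fewer than $a$ outputs have $r_{\theta^*}<a$. Since $r^\gamma\ge r_{\theta^*}$, we get $\Pr[r^\gamma<2|S|/n]\le2/n$. Thus the event
$$r_\theta>n^3r^\gamma,\qquad r^\gamma\ge2|S|/n,\qquad\bar u\ge1/2$$
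has probability at least $(q-2/n)/2$. On this event,
$$\pi(\bar\omega)\ge r_\theta/2>n^3r^\gamma/2\ge n^2|S|,$$
so $\bar\omega\notin L$. Moreover, by (6), $y'$ is one of the $r^\gamma$ outputs scoring above $s^*(\bar y)-\gamma$ with probability at most $2/n^2\le1/2$. Otherwise $Z\ge\gamma$. Hence
$$\mathbb E[\max(Z,0);\bar\omega\notin L]\ge\frac\gamma4\Big(q-\frac2n\Big).$$

Adding the three estimates gives $\mathbb EZ\ge\gamma q/4-1/(2n)-1/(n-1)$. The early return changes the expectation by at most $1/n$. For $n\ge2$ the error terms total at most $4/n$. ∎

### 4.4 Related Work

Moments over the whole output space were used for training by Ricci et al. (2008) and by Gärtner and Vembu (2009). Honorio and Jaakkola (2016) train on randomly sampled outputs. Concave losses of the rank appear in Usunier et al. (2009). Weston et al. (2011) optimize them with updates against a random violator found by rejection sampling. We know of no earlier polynomial-time algorithm that approximates the relative ranking risk on general dynamic programs within a polynomial factor.

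For an explicit list of linear inequalities, the least number of violations can be approximated within $d+1$ (Amaldi and Kann, 1998). Subsampling in the manner of Kearns and Li (1993) saves a logarithmic factor. These methods control the total number of violations. Their cost grows with the number of inequalities or with the inverse of the optimal risk, and both can be exponential here. Theorem 7 obtains a factor of order $d$ for implicit lists, and for each pair separately. No constant factor is possible unless P = NP, even for the zero-one loss with two outputs (Arora et al., 1997; Amaldi and Kann, 1998).

The closest precedent for Algorithm 1 is the densifier of De et al. (2015). It gives an online halfspace learner a random point accepted by an oversized hypothesis, labeled as negative. Our use of random rivals follows the same idea. Their argument needs all these labels to be correct, so its factor grows with the total number of updates. Lemma 6 removes that dependence. Building ellipsoids from sums of quadratic inequalities goes back to Burrell and Todd (1985), and our treatment of precision follows Grötschel et al. (1988).

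Definition 9 is the ordering property behind the maximum score estimator of Manski (1975). With two outputs it includes Massart noise, for which reaching the optimal classification error is hard for statistical query algorithms (Diakonikolas and Kane, 2022). The linear algebra of Algorithm 2 is that of the second-order perceptron (Cesa-Bianchi et al., 2005). What we add is the choice of rival and Lemma 10.

Recent work on noisy multiclass learning concerns classification error with explicitly listed classes. It includes lower bounds (Diakonikolas et al., 2025) and algorithms for Gaussian inputs (Diakonikolas et al., 2026). Online inverse optimization (Gupta et al., 2026) allows large output spaces but bounds differences in score, which do not control ranks.

## 5. Statistical Learning Analysis

We now assume that the training pairs and a test pair $(x,\bar y)$ are drawn independently from one distribution.

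### 5.1 PAC Bound

Put $\varepsilon_\ell=\big(d^2\ln(2C+1)+\ln(2/\delta)\big)/\ell$.

**Theorem 11 (PAC bound for Algorithm 1)** *Each statement holds with probability at least $1-2\delta$ over the sample and the algorithm.*

*(a) Let $k(x)$ be a known integer-valued function, and suppose some $\theta^*$ has $r_{\theta^*}(x,\bar y)\le k(x)$ almost surely. The vector of Corollary 8(b) satisfies*
$$\Pr[r_{\hat\theta}(x,\bar y)>4d\,k(x)]\le\varepsilon_\ell.$$

*(b) Let $\mathcal L_\theta(x,\bar y)=\psi_x(v_\theta(x,\bar y))$, where each $\psi_x$ is admissible and at most 1. For any distribution, Algorithm 1 applied to the empirical risk satisfies*
$$\mathbb E\mathcal L_{\hat\theta}\le16d\,\min_\theta\mathbb E\mathcal L_\theta+2\varepsilon_\ell+\frac{8d\ln(2/\delta)}\ell.$$

The proof is in Appendix C. The sample size does not depend on how small the relative ranks are. Suppose, for example, that some vector has expected relative ranking loss at most a given $\sigma>0$. Apply (b) with $\psi_x(v)=\min\{1,\epsilon v/(32d\sigma N(x))\}$. Markov's inequality gives
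$$\Pr\Big[\frac{v_{\hat\theta}(x,\bar y)}{N(x)}\ge\frac{32d\sigma}\epsilon\Big]\le\epsilon$$
from $O\big((d^2\log(2C)+d\log(2/\delta))/\epsilon\big)$ pairs, even if $\sigma$ is exponentially small.

### 5.2 Comparison with the Bayes-Optimal Rank

Put $\Lambda=d\ln(1+\ell C^2/\lambda_0)=O(d^2\log(2dC)+d\log\ell)$.

**Theorem 12 (Pairwise guarantee for Algorithm 2)** *Algorithm 2 runs in expected time polynomial in $\ell,n,m,d$ and $\log C$. Under any monotone noise, and for every $\gamma\in(0,1]$,*
$$\Pr\big[r_{\hat\theta}(x,\bar y)>n^3\,r^\gamma(x,\bar y)\big]\le\frac4\gamma\left(\frac4n+\sqrt{\frac{2\Lambda}\ell}\right).$$
*The probability is over the sample, the algorithm and the test pair.*

Failure probability $\epsilon$ thus costs a factor $O((\gamma\epsilon)^{-3})$ in rank. This factor is independent of the dimension, the number of outputs and the amount of noise.

Let $H$ be the conditional entropy of $\bar y$ given $x$, in bits.

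**Corollary 13** *Suppose also that $p(y\mid x)\ge\frac12p(y'\mid x)$ whenever $s_{\theta^*}(x,y)>s_{\theta^*}(x,y')-\gamma$. If $n=\lceil32m/\gamma\rceil$ and $\ell\ge128m^2\Lambda/\gamma^2$, then*
$$\mathbb E\log_2r_{\hat\theta}\le H+3\log_2n+2.$$
*The rank $r$ under any scoring function, linear or not, satisfies $\mathbb E\log_2r\ge H-\log_2(1+m)$.*

Both proofs are in Appendix D. The extra condition holds for CRFs whose inverse temperature varies arbitrarily with $x$ within $[0,(\ln2)/\gamma]$. It also holds with $\gamma=1/W$ for integer scores of range $W$, when $p(\cdot\mid x)$ is any nondecreasing function of the score. This covers the example of Proposition 4(b).

## 6. Conclusions

The relative ranking risk can be minimized within a factor $4d$ in polynomial time on any dynamic program, with no assumption on the data. Under monotone noise of unknown strength, one can also compete with the Bayes-optimal rank on almost every pair. Two moments suffice in both cases, provided they are taken over rivals and recomputed as the parameters change.

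These guarantees concern ranks, and they do not bound the Hamming error of the top prediction. They are informative when the attainable rank is small compared with the number of outputs. We have not optimized the running times or tested the algorithms experimentally. We also do not know whether the resolution $\gamma$ can be removed from Theorem 12 when the distribution of the true rank does not depend on the input.

## Appendix A. Proof of Proposition 4

Take an output $y^0$ with features $(1,1)$, and four groups of further outputs with features $(1,1)-g$:

| Group | Vector $g$ | Number of outputs |
|---|---|---|
| 1 | $(1,0)$ | $M^2$ |
| 2 | $(0,1)$ | $M^2$ |
| 3 | $(-2,1)$ | $M$ |
| 4 | $(-1,-1)$ | $1$ |

Each group is obtained by joining a leaf with at most $2q$ binary choices between zero leaves. All of group 3 are rivals of $y^0$ whenever $2\theta_1\ge\theta_2$.

**(a)** Let $\bar y=y^0$. The vector $\theta=(1,3)$ gives it rank 2.

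The SODA objective is $\frac1N\sum_y(\theta^Tg_y-1)^2$. As $M\to\infty$, its coefficients converge to those of $\frac12(\theta_1-1)^2+\frac12(\theta_2-1)^2$. Its minimizer therefore tends to $(1,1)$, and the rank is at least $M$. For one pair, the Z-score gives the same direction (Ricci et al., 2008, Proposition 4).

The hinge loss is $\max_{y\ne\bar y}\max(0,1-\theta^Tg_y)$. The vectors of groups 1, 2 and 4 span the plane and sum to zero. So the unique minimizer is $\theta=0$, which gives rank $N$.

The CRF minimizes $w_1+w_2+w_3+w_4$, where
$$w_1=M^2e^{-\theta_1},\quad w_2=M^2e^{-\theta_2},\quad w_3=Me^{2\theta_1-\theta_2},\quad w_4=e^{\theta_1+\theta_2}.$$
These satisfy $w_1w_2w_4=M^4$ and $w_3=M^3w_2/w_1^2$. Stationarity gives $w_1=w_2+3w_3$ and $w_4=w_2+w_3$. If $w_3\le M$, then $w_1,w_2,w_4$ are all $(1+o(1))M^{4/3}$. This gives $w_3=(1+o(1))M^{5/3}$, a contradiction. Hence $w_3>M$, that is, $2\theta_1>\theta_2$.

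**(b)** Delete group 4, so that $y^0$ is the unique best output under $(1,3)$. Let $p_0,\dots,p_3$ be the probabilities that the fitted CRF assigns to $y^0$ and to the three groups. The CRF matches the mean of $g$, so
$$p_1-2p_3=\tfrac38+o(1),\qquad p_2+p_3=\tfrac38+o(1).$$
Hence $p_0+2p_3=\frac14+o(1)$ and $p_2\ge\frac14-o(1)$. Every CRF on this space satisfies $p_3p_1^2=M^3p_2p_0^2$. It follows that $p_0=O(M^{-3/2})$ and $p_3\to1/8$. For large $M$ we obtain $Me^{2\theta_1-\theta_2}=p_3/p_0>M$, so again $2\theta_1>\theta_2$. ∎

## Appendix B. Finite Precision

**Lemma 14** *For every $\theta^*$, the unit ball contains a ball $B$ of radius $\rho=\frac14(dC)^{-d-1}$ that satisfies (4).*

**Proof** Let $G$ be the set of $g\in\{-C,\dots,C\}^d$ with $\theta^{*T}g>0$. If $G$ is empty, any ball will do.

Otherwise the polyhedron $\{\theta:\theta^Tg\ge1\text{ for all }g\in G\}$ is nonempty. A minimal face of it is the solution set of some of the equations $\theta^Tg=1$. By Cramer's rule, that face contains a point $\theta^0$ with entries at most $d!\,C^d\le(dC)^d$ in absolute value.

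Within distance $1/(2\sqrt d\,C)$ of $\theta^0$, we have $\theta^Tg\ge1/2$ for all $g\in G$. Dividing this ball by $2\sqrt d\,(dC)^d$ gives $B$. ∎

**Lemma 15** *Suppose that $\det P'\ge1$ and that $\|\theta-c'\|_{P'}^2\le1-1/(200d^2)$ on $B$. Let $(c'',P'')$ be the rounded pair in step 4 of Algorithm 1. Then $B\subseteq E(c'',P'')$, the stopping condition of step 4 is not met, and*
$$\ln\det P''\ge\ln\det P'-\frac1{500d}.$$

**Proof** Since $E(c',P')$ contains a ball of radius $\rho$, the eigenvalues of $P'$ are at most $\rho^{-2}$. Since $\det P'\ge1$, they are at least $\rho^{2d}$.

Put $\kappa=1/(1000d^2)$. Rounding changes $P'$ by at most $d\xi=\kappa\rho^{2d}$ in operator norm. Therefore
$$(1-\kappa)P'\preceq P''\preceq(1+\kappa)P',\qquad\|c''-c'\|_{P'}\le\sqrt d\,\xi/\rho\le\kappa.$$
The first relation gives positive definiteness and the determinant bound. For $\theta\in B$,
$$\|\theta-c''\|_{P''}\le\sqrt{1+\kappa}\,\big(\sqrt{1-5\kappa}+\kappa\big)\le1.$$
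This containment bounds the entries of $P''$ by $\rho^{-2}$. It also gives $\|c''\|\le1+2\rho^{-d}\le\rho^{-2d}$. ∎

## Appendix C. Proof of the PAC Bound

We count the functions $v_\theta$ by the hyperplane argument of Elizalde and Woods (2007). The function $v_\theta$ depends only on the signs of $\theta^Tg$ for $g\in\{-C,\dots,C\}^d$. Up to sign there are $h=((2C+1)^d-1)/2$ nonzero vectors of this kind.

Let $a(h,d)$ be the largest number of sign patterns of $h$ linear forms on $\mathbb R^d$. A new hyperplane splits only the faces that it meets, each into at most three parts. So
$$a(h,d)\le a(h-1,d)+2a(h-1,d-1),$$
with $a(0,d)=a(h,0)=1$. Induction gives $a(h,d)\le(2h+1)^d$. There are thus at most $(2C+1)^{d^2}$ functions $v_\theta$.

**(a)** If Algorithm 1 succeeds, every training pair has rank at most $4dk(x^i)$. A fixed function that violates this bound with probability above $\varepsilon_\ell$ satisfies it on the whole sample with probability at most $e^{-\ell\varepsilon_\ell}$. A union bound finishes the proof.

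**(b)** Write $\hat{\mathbb E}$ for the sample mean. For $f\in[0,1]$, convexity gives $\mathbb Ee^{-f}\le e^{-\mathbb Ef/2}$ and $\mathbb Ee^f\le e^{2\mathbb Ef}$. By Markov's inequality, each of the bounds
$$\mathbb Ef\le2\hat{\mathbb E}f+2t/\ell,\qquad\hat{\mathbb E}f\le2\mathbb Ef+t/\ell$$
fails with probability at most $e^{-t}$.

Apply the first bound to all $\mathcal L_\theta$ with $t=\ell\varepsilon_\ell$. Apply the second to a minimizer $\theta^*$ of the expected loss with $t=\ln(2/\delta)$. Combining them with the inequality $\hat{\mathbb E}\mathcal L_{\hat\theta}\le4d\,\hat{\mathbb E}\mathcal L_{\theta^*}$ from Theorem 7 proves the claim. ∎

## Appendix D. Proofs for Monotone Noise

### D.1 Proof of Theorem 12

The entries of $A_t$ and $b_t$ are rationals of polynomial length. The time bound follows from Proposition 5.

We may assume that $\lambda_0\|\theta^*\|^2\le1$. To see this, choose a basis among all possible difference vectors. These are integer vectors, and their inner products with $\theta^*$ lie in $[-1,1]$. Cramer's rule gives a vector with the same inner products and with entries at most $(dC)^d$ in absolute value. Replacing $\theta^*$ by this vector changes no score difference.

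We now use the potential argument of Cesa-Bianchi et al. (2005). The Sherman–Morrison formula gives
$$g_t^TA_{t+1}^{-1}b_t=\frac{\theta_t^Tg_t}{1+g_t^TA_t^{-1}g_t}\le0.$$
Since $A_{t+1}\succeq A_t$, it follows that
$$b_{t+1}^TA_{t+1}^{-1}b_{t+1}-b_t^TA_t^{-1}b_t\le g_t^TA_{t+1}^{-1}g_t=1-\frac{\det A_t}{\det A_{t+1}}\le\ln\frac{\det A_{t+1}}{\det A_t}.$$
Sum over $t$ and use $\det A_{\ell+1}\le(\lambda_0+\ell C^2)^d$. This gives $b_{\ell+1}^TA_{\ell+1}^{-1}b_{\ell+1}\le\Lambda$. We also have $\theta^{*T}A_{\ell+1}\theta^*\le1+\ell$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^\ell\theta^{*T}g_t=\theta^{*T}b_{\ell+1}\le\sqrt{2\ell\Lambda}.$$

The vector $\theta_t$ is independent of the $t$-th pair, so Lemma 10 applies conditionally on $\theta_t$. Taking expectations and averaging over $t$ gives
$$\frac\gamma4\Pr\big[r_{\hat\theta}>n^3r^\gamma\big]-\frac4n\le\sqrt{\frac{2\Lambda}\ell}.\qquad∎$$

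### D.2 Proof of Corollary 13

Each output counted by $r^\gamma(x,\bar y)$ has probability at least $p(\bar y\mid x)/2$. Hence $r^\gamma\le2/p(\bar y\mid x)$. With the stated $n$ and $\ell$, the event in Theorem 12 has probability at most $1/m$. On that event $\log_2r_{\hat\theta}\le m$, and outside it
$$\log_2r_{\hat\theta}\le3\log_2n+1-\log_2p(\bar y\mid x).$$
Taking expectations proves the upper bound.

For any scoring function, $\sum_y1/r(x,y)\le1+\ln N(x)\le1+m$. Thus the numbers $1/((1+m)\,r(x,y))$ sum to at most 1, and Gibbs' inequality gives the lower bound. ∎
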